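# THE COST OF KEEPING INTERPOLATION SETS WELL POISED IN WEDGE TRUST REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wedge trust region method asks each trial point both to reduce the model and to protect the geometry of the interpolation set. We determine what this costs when the quadratic interpolation sets are kept Λ-poised in Euclidean balls. Consider a quadratic valley in \(n\ge2\) variables with condition number \(\kappa\ge n^2\), a start on the valley floor, and steps that give a fixed fraction of the Cauchy decrease in a trust region that is not too small. Whatever the wedge and the replacement rule, Λ must be at least of order \(n^4\). For Λ between constant multiples of \(n^4\) and \(n^2\kappa\), the least number of evaluations needed to travel half of the valley is \(\Theta(n^4\kappa/\Lambda)\), although the model is exact from the start. With separate geometry steps, \(O(n^2\log\kappa)\) evaluations and \(\Lambda=O(n)\) suffice. We also give a smooth convex function on which no method of this kind with Λ-poised sets has a gradient rate better than \(k^{-1/2-\theta}\), where \(\theta>0\) is prescribed.

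## 1. Introduction.

We consider the problem
\[
\min_{x\in\mathbb R^n} f(x),\qquad n\ge 2, \tag{1}
\]
where \(f\) is smooth but only its values can be computed. Model-based methods for (1) interpolate \(f\) by a quadratic and minimize it in a trust region. Their error bounds depend on the poisedness constant Λ of the interpolation set [5].

The classical way to control Λ, used for example by Powell [10] in 2002, is to spend some evaluations on geometry alone. In the same year Marazzi and Nocedal [8] proposed to avoid such evaluations by excluding from the subproblem a *wedge* of steps that would make the set nearly degenerate. Fasano, Morales and Nocedal [6] in 2009 obtained good numerical results with no geometry control. Scheinberg and Toint [11] in 2010 showed that such a method can fail, and proved convergence of a self-correcting variant whose geometry steps are confined to a criticality test.

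Zhang, Sun, de Sampaio and Yuan [12] combined the wedge with self-correction in their algorithm SCGWTR. Their Lemma 3.1 starts from the property that a wedge step keeps half of the optimal model decrease and deduces a Cauchy decrease. Their Theorem 3.8 states that \(\liminf\|\nabla f(x_k)\|=0\). They give no rate and do not say how much poisedness the wedge delivers. It is natural to ask whether a good wedge could keep the sets uniformly poised and still let the quadratic model do its work on badly scaled problems, such as the scaled cube functions in their tests.

We show that it cannot. The results are the following.

* On a quadratic valley with condition number \(\kappa\ge n^2\), under the conditions in the abstract, Λ is at least of order \(n^4\). Unless Λ is of order \(n^2\kappa\) or more, the number of iterations is at least of order \(n^4\kappa/\Lambda\) (Theorem 3.3). Both bounds are attained (Theorem 4.2). The half-decrease property used in [12] is therefore incompatible with any bound on Λ independent of κ (Corollary 3.4).
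* A lower bound linear in κ remains if Λ-poisedness is replaced by a scale-free wedge constraint of fixed width. Here we require that the initial set is small, the oldest point is discarded, and no step exceeds the diameter of the set (Theorem 3.5).
* For nonquadratic functions, subject to a smallness condition, \(N\) iterations with Λ-poised sets cover a distance \(O(\sqrt N)\). This holds for arbitrary model descent steps and includes self-correcting iterations (Theorem 3.6). Hence, for a wedge that keeps Λ bounded, Theorem 3.8 of [12] cannot be given a rate \(O(k^{-s})\) with \(s>1/2\), even for convex functions with Lipschitz Hessian (Corollary 3.8).

These results do not contradict the convergence statement of [12]. A method can escape them by letting its sets degenerate.

We know of no earlier lower bound that relates speed to poisedness. Chaudhry and Scheinberg [3] and Chaudhry, Scheinberg and Sun [4] proved upper complexity bounds for methods that do take geometry steps. Cartis, Gould and Toint [1] showed that steepest descent can need almost \(\epsilon^{-2}\) iterations, and we borrow their device of letting the iterates escape to infinity. They also showed [2] that finite differences allow essentially \(\epsilon^{-3/2}\) evaluations when the Hessian is Lipschitz, a rate that Corollary 3.8 rules out for well-poised wedge methods. Closest in form to our ratio \(\kappa/\Lambda\) is the observation of Hu, Xie, Yuan and Zhang [7, Proposition 3.4] that a metric of condition number \(K\) reduces the condition number of a Hessian by at most a factor \(K\). That is a matrix inequality, whereas our bounds concern every possible sequence of steps.

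Section 2 describes the class of methods and gives two preliminary lemmas. Section 3 contains the lower bounds and Section 4 the matching construction. Section 5 concludes.

## 2. A Framework for Wedge Trust Region Methods.

### 2.1. Interpolation models.

Norms are Euclidean or spectral, \(B(x,r)\) is a closed ball, and \(p=n(n+3)/2\). A set \(Y\) of \(p+1\) points is *poised* if interpolation on \(Y\) by polynomials of degree at most two is unique. Its Lagrange polynomials \(l_y\), \(y\in Y\), then satisfy
\[
q=\sum_{y\in Y}q(y)\,l_y\quad\text{for every quadratic }q. \tag{2}
\]

**Definition 2.1.** [5, 12] A poised set \(Y\) is *Λ-poised* in a ball \(B\supset Y\) if \(|l_y|\le\Lambda\) on \(B\) for all \(y\in Y\).

We allow any ball containing \(Y\); it need not be the trust region. The following estimates are of the standard Markov type.

**Lemma 2.2.** *If a quadratic \(q\) satisfies \(|q|\le\Lambda\) on \(B(x,r)\), then \(\|\nabla q(x)\|\le\Lambda/r\) and \(\|\nabla^2q\|\le4\Lambda/r^2\). If two sets are Λ-poised in balls of radii \(r\) and \(r'\) and have two points in common, then \(r'\le10\Lambda r\).*

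*Proof.* For a unit vector \(v\),
\[
2r\,v^T\nabla q(x)=q(x+rv)-q(x-rv),\qquad r^2v^T\nabla^2q\,v=q(x+rv)+q(x-rv)-2q(x).
\]
This proves the first claim and gives \(\|\nabla q\|\le5\Lambda/r\) on the ball. A Lagrange polynomial of the second set changes by 1 between the two common points, whose distance is at most \(2r\). Thus \(1\le10\Lambda r/r'\). □

### 2.2. The descent sampling scheme.

**Algorithm 2.1. Descent sampling.**

**Step 0. Initialization:** Choose a poised set \(Y_0\), a point \(x_0\in Y_0\) and \(\eta\in[0,1)\). Set \(k=0\).

**Step 1. Trial point:** Let \(m_k\) be the quadratic that interpolates \(f\) on \(Y_k\). Choose any \(x_k^+\) with \(m_k(x_k^+)<m_k(x_k)\).

**Step 2. Acceptance:** If \(f(x_k)-f(x_k^+)\ge\eta\,(m_k(x_k)-m_k(x_k^+))\), the iteration is successful and \(x_{k+1}=x_k^+\). Otherwise \(x_{k+1}=x_k\).

**Step 3. Replacement:** Keep \(Y_k\), or replace one of its points by \(x_k^+\), to obtain a poised set \(Y_{k+1}\) containing \(x_{k+1}\). Increase \(k\) and go to Step 1.

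Each iteration costs one evaluation. The wedge, the radius update and the choice of the discarded point are left free. With quadratic models, and with the usual convention that the current iterate stays in the set, the scheme covers the methods of [6, 8]. It also covers those of [11, 12] as long as the criticality test does not rebuild the set. Rebuilding is included in Corollary 3.8.

Lemma 3.1 of [12] states, for a constant \(\sigma\) that we may take in \((0,1/2]\), that
\[
m_k(x_k)-m_k(x_k^+)\ge\sigma\|g_k\|\min\{\Delta_k,\|g_k\|/\|G_k\|\}. \tag{3}
\]
Here \(g_k=\nabla m_k(x_k)\), \(G_k=\nabla^2m_k\), and \(\Delta_k\) is the trust region radius.

### 2.3. Chains of interpolation sets.

A point that is discarded and later sampled again is regarded as a new point. Each point therefore belongs to \(Y_k\) for an interval of indices \(k\). The next lemma lets us treat all replacement rules at once.

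**Lemma 2.3.** *For \(N\ge1\) there are indices \(0=k_0<\dots<k_I=N\), with \(I\le\lceil N/p\rceil\), such that*
\[
Y_k\cap Y_{k_i}=\emptyset\quad(k_{i+1}<k\le N),\qquad \|x_N-x_0\|\le\sum_{i=0}^I\operatorname{diam}Y_{k_i}.
\]
*In particular, no point lies in more than two of the sets \(Y_{k_i}\).*

*Proof.* Let \(k_{i+1}\) be the largest \(k\le N\) for which \(Y_k\) meets \(Y_{k_i}\). At most one point leaves per iteration, so \(k_{i+1}\ge\min\{N,k_i+p\}\). Consecutive sets of the chain intersect, the first contains \(x_0\), and the last contains \(x_N\). □

## 3. Lower Bounds.

Our model problem is
\[
f_\kappa(t,z)=\frac{t^2}{2\kappa}+\frac{\|z\|^2}{2},\qquad (t,z)\in\mathbb R\times\mathbb R^{n-1},\quad\kappa\ge n^2.
\]
Write \(x_k=(t_k,z_k)\) and \(E_0=\sum_{y\in Y_0}\|\nabla f(y)\|^2\). Each result below uses some of the following assumptions on a run of \(N\) iterations.

**Assumptions:**

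**A1** For \(0\le k\le N\), the set \(Y_k\) is Λ-poised in some ball, whose radius we denote by \(r_k\).

**A2** The function \(f\) is a convex quadratic with Hessian \(G\ne0\) and finite minimum \(f_*\). For \(L=\|G\|\), some \(\sigma\in(0,1/2]\) and all \(k<N\),
\[
f(x_k)-f(x_{k+1})\ge\sigma\|\nabla f(x_k)\|^2/L.
\]

**A3** We have \(f=f_\kappa\), \(t_0=1\) and \(E_0\le1/\kappa\), and \(N\) is the first index with \(t_N\le1/2\).

Assumption A1 says that the wedge serves its purpose. On a convex quadratic the model is exact, every iteration is successful, and \(\|\nabla f\|^2\le2L(f-f_*)\). So A2 follows from (3) if successful iterations do not reduce the radius and \(\Delta_0^2\ge2(f(x_0)-f_*)/L\).

Assumption A3 says that the run starts near the valley floor. It implies \(f(x_0)\le1/\kappa\), so \(\Delta_0\ge\sqrt{2/\kappa}\) is enough. Also \(\|g_k\|>1/(2\kappa)\) for \(k<N\), so a criticality test with a threshold below this value is never triggered.

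### 3.1. Convex quadratics.

We first show that a well-poised set must climb the walls of a valley.

**Lemma 3.1.** *Let \(f\) be a quadratic with Hessian \(G\), and let \(Y\) be Λ-poised in a ball of radius \(r\). Then*
\[
r^2(\operatorname{tr}G)^2\le4\Lambda\sum_{y\in Y}\|\nabla f(y)\|^2.
\]

*Proof.* Apply (2) to the quadratic \(\partial_if\,\partial_jf\), differentiate by \(\partial_i\partial_j\), and sum over \(i,j\). This gives
\[
(\operatorname{tr}G)^2+\operatorname{tr}(G^2)=\sum_{y\in Y}\nabla f(y)^T\,\nabla^2l_y\,\nabla f(y).
\]
Now use Lemma 2.2. □

**Lemma 3.2.** *Suppose that A1 and A2 hold, and put \(W=L(f(x_0)-f_*)/\sigma\). Then*
\[
\|x_N-x_0\|\le\frac{\sqrt\Lambda}{\operatorname{tr}G}\left(8\sqrt{E_0+W}+\sqrt{32WN/p}\right). \tag{4}
\]

*Proof.* By A2 and \(\sigma\le1/2\),
\[
\sum_{k=0}^N\|\nabla f(x_k)\|^2\le\frac L\sigma\bigl(f(x_0)-f(x_N)\bigr)+2L\bigl(f(x_N)-f_*\bigr)\le W. \tag{5}
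\]
Every sample point is an initial point or an iterate. Take the chain of Lemma 2.3. By Lemma 3.1, each of its first two sets has diameter at most \(4\sqrt{\Lambda(E_0+W)}/\operatorname{tr}G\). The remaining \(I-1\le N/p\) sets contain only iterates, each at most twice. Hence
\[
\sum_{i\ge2}r_{k_i}^2\le8\Lambda W/(\operatorname{tr}G)^2.
\]
Lemma 2.3 and the Cauchy–Schwarz inequality give (4). □

**Theorem 3.3.** *Suppose that A1–A3 hold. Then*
\[
\Lambda\ge2^{-13}\sigma^2n^4.
\]
*If \(\Lambda\le2^{-13}\sigma n^2\kappa\), then also*
\[
N\ge2^{-12}\sigma\,\frac{n^4\kappa}{\Lambda}. \tag{6}
\]

*Proof.* We have \(L=1\), \(\operatorname{tr}G\ge n/2\), \(p\ge n^2/2\), \(W\le1/(\sigma\kappa)\) and \(E_0+W\le2/(\sigma\kappa)\). So (4) gives
\[
\frac12\le\frac{16}{n}\sqrt{\frac{2\Lambda}{\sigma\kappa}}+\frac{16}{n^2}\sqrt{\frac{\Lambda N}{\sigma\kappa}}.
\]
If \(\Lambda\le2^{-13}\sigma n^2\kappa\), the first term is at most \(1/4\), and (6) follows.

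Since \(\|\nabla f_\kappa\|^2\ge2f_\kappa/\kappa\), assumption A2 gives \(t_k^2\le2\kappa f(x_k)\le2e^{-2\sigma k/\kappa}\). For \(k=\lfloor2\kappa/\sigma\rfloor\) the last expression is at most \(2e^{-3}<1/4\). Thus \(N\le2\kappa/\sigma\), and (6) yields the bound on Λ. In the remaining case, \(\Lambda>2^{-13}\sigma n^2\kappa\ge2^{-13}\sigma^2n^4\). □

The condition on \(E_0\) can be relaxed. If \(x_0=(1,0)\), \(\Delta_0=\sqrt{2/\kappa}\) and \(Y_0\subset B(x_0,2\Delta_0)\), as in the initialization of [12], then \(E_0=O(n^2/\kappa)\). In that case (4) still gives (6) when Λ is at most a small constant multiple of \(\sigma\kappa\).

We next apply the theorem to the property on which Lemma 3.1 of [12] rests.

**Corollary 3.4.** *Suppose that A1 and A3 hold, that \(\Delta_0\ge\sqrt{2/\kappa}\), and that successful iterations multiply the radius by \(\beta_1>1\). If every step gives at least half of the optimal model decrease in the trust region, then*
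\[
\Lambda\ge c\min\{n^2\kappa,\;n^4\kappa/\log\kappa\},
\]
*where \(c>0\) depends only on \(\beta_1\).*

*Proof.* Assumption A2 holds with \(\sigma=1/4\). All iterates satisfy \(\|x_k\|\le\sqrt2\), so the trust region contains the minimizer after \(O(\log\kappa)\) iterations. Each later step at least halves \(f\), and three such steps give \(t^2\le1/4\). Hence \(N=O(\log\kappa)\), and Theorem 3.3 applies. □

### 3.2. Wedges of fixed width.

A wedge constraint involves only the Lagrange polynomial \(l_k\) of the point that leaves \(Y_k\). Let \(D_k=\operatorname{diam}Y_k\). We consider the scale-free constraint
\[
\|x_k^+-x_k\|\le D_k,\qquad |l_k(x_k^+)|\ge\gamma\max_{B(x_k,D_k)}|l_k|, \tag{7}
\]
with width \(\gamma\in(0,1]\). The normalization differs from that of [8]. The next result does not assume A1. Its proof uses the familiar link between Lagrange polynomials and determinants [5].

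**Theorem 3.5.** *Suppose that A2, A3 and (7) hold and that \(D_0\le2^{-p-2}\). Suppose that each iteration discards the oldest point, \(x_0\) being the youngest point of \(Y_0\). Then*
\[
N\ge c_n\,\sigma\gamma^{\alpha}\kappa,\qquad\alpha=\frac{n(n+3)}{(n-1)(n+2)},
\]
*where \(c_n>0\) depends only on \(n\).*

*Proof.* Below, \(C_n\) denotes constants depending only on \(n\). By (7), \(D_{k+1}\le2D_k\). Fix \(k\ge p\), so that \(Y_k=\{x_{k-p},\dots,x_k\}\). Put
\[
q_0=1,\qquad q_i=l_{k-p+i-1}\big/\,l_{k-p+i-1}(x_{k-p+i})\quad(1\le i\le p).
\]
The matrix \(\bigl(q_i(x_{k-p+j})\bigr)_{i,j=0}^p\) is triangular with unit diagonal. In the variable \((x-x_k)/D_k\), factor it as the matrix of monomial coefficients times the matrix of monomial values.

For \(i\ge1\), we have \(|q_i|\le1/\gamma\) on a ball with center in \(Y_k\) and radius at least \(2^{-p}D_k\). By Lemma 2.2 its coefficients are at most \(C_n/\gamma\). So the determinant of the first factor is at most \(C_n\gamma^{-p}\) in modulus.

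Let \(\xi=\max_{k-p\le j\le k}\|z_j-z_k\|/D_k\). A monomial of degree \(e\) in \(z\) is at most \(\xi^e\) in modulus on \(Y_k\), and these degrees add up to \((n-1)(n+2)\). Therefore \(1\le C_n\gamma^{-p}\xi^{(n-1)(n+2)}\), which gives
\[
D_k^2\le C_n\gamma^{-\alpha}\sum_{j=k-p}^k\|z_j\|^2.
\]
By (5), which uses only A2, we get \(\sum_{p\le k<N}D_k^2\le C_n\gamma^{-\alpha}/(\sigma\kappa)\). The first \(p\) steps have total length at most \(2^pD_0\le1/4\), so \(\sum_{p\le k<N}D_k\ge1/4\). The Cauchy–Schwarz inequality finishes the proof. □

### 3.3. General objective functions.

For a nonquadratic \(f\), unsuccessful iterations occur and their trial points may enter the set. This is the self-correcting mechanism of [11, 12]. We show that it does not remove the obstruction. No Cauchy decrease is needed here. The interpolation error is estimated in the usual way [9].

**Theorem 3.6.** *There is \(\delta>0\), depending only on \(n\), Λ and η, with the following property. Let \(f\in C^2\) and \(\lambda,M>0\). Suppose that, whenever \(f(x)\le f(x_0)\), we have \(\|\nabla^2f(x)\|\ge\lambda\) and \(\nabla^2f\) is \(M\)-Lipschitz on \(B(x,\lambda/M)\). Suppose that A1 holds, and put*
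\[
F=f(x_0)-f(x_N)+\omega,\qquad\omega=\max_{y\in Y_0}|f(y)-f(x_0)|.
\]
*If \(r_0\le\delta\lambda/M\) and \(F\le\delta\lambda^3/M^2\), then*
\[
\|x_N-x_0\|^2\le52\,\Lambda\,(N+2p)\,F/\lambda. \tag{8}
\]

*Proof.* Replacing \(f\) by \(M^2\lambda^{-3}f(\lambda x/M)\), we may assume \(\lambda=M=1\). Put \(\varphi_k=f(x_k)\) and \(\varphi_{-1}=f(x_0)+\omega\); this sequence is nonincreasing. The constants \(c_1,c_2,c_3\) below depend only on \(n,\Lambda,\eta\).

Let \(0<\delta_1\le1/(20\Lambda)\). Suppose for the moment that \(r_0\le\delta_1\) and that \(r_j\le\delta_1\) for all \(j<k\). Then \(r_k\le10\Lambda\delta_1\le1/2\) by Lemma 2.2.

Let \(T_k\) be the second-order Taylor polynomial of \(f\) at \(x_k\). Apply (2) to \(T_k-\varphi_k\) and take Hessians. Since \(|f-T_k|\le(2r_k)^3/6\) on \(Y_k\), Lemma 2.2 gives
\[
r_k^2\le4\Lambda\sum_{y\in Y_k}|f(y)-\varphi_k|+c_1r_k^3. \tag{9}
\]
The point \(x_k\) contributes zero to the sum. A point of \(Y_0\) contributes at most \(\varphi_{-1}-\varphi_k\). A point that entered at a successful iteration \(j\) contributes at most \(\varphi_j-\varphi_k\).

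Suppose that \(y\) entered at an unsuccessful iteration \(j\). Then \(\|y-x_j\|\le2r_{j+1}\le20\Lambda r_j\le1\). By Lemma 2.2, the Lagrange polynomials of \(Y_j\) are bounded at \(y\) in terms of Λ. The identity
\[
f-m_j=(f-T_j)-\sum_{v\in Y_j}(f-T_j)(v)\,l_v
\]
therefore gives \(|f(y)-m_j(y)|\le c_2r_j^3\). Let \(P=\varphi_j-m_j(y)>0\) and \(A=\varphi_j-f(y)<\eta P\). Considering the two signs of \(A\), we find \(|A|\le(P-A)/(1-\eta)\). So \(y\) contributes at most \(\varphi_j-\varphi_k+c_2r_j^3/(1-\eta)\).

Let \(b=-1\), or let \(b\ge0\) be such that all points of \(Y_k\) entered at iteration \(b\) or later. Then (9) gives \(r_k^2\le4\Lambda p(\varphi_b-\varphi_k)+c_3\max r_j^3\), the maximum being over \(\max\{b,0\}\le j\le k\). Fix \(\delta_1\) so small that also \(10\Lambda\delta_1c_3\le1/8\). We obtain
\[
r_k^2\le4\Lambda p\,(\varphi_b-\varphi_k)+\tfrac18\max_{\max\{b,0\}\le j\le k}r_j^2. \tag{10}
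\]
Take \(\delta=\delta_1^2/(8\Lambda p)\). With \(b=-1\), inequality (10) gives \(r_k^2\le\delta_1^2/2+\max\{\delta_1^2,r_k^2\}/8\), so \(r_k\le\delta_1\). By induction, (10) holds for all \(k\le N\).

Now take the chain of Lemma 2.3. Put \(R_0=r_0\) and \(R_i=\max\{r_k:k_{i-1}<k\le k_i\}\) for \(i\ge1\), and set \(k_{-1}=k_{-2}=-1\), \(R_{-1}=R_{-2}=0\). For \(k_{i-1}<k\le k_i\) we may use \(b=k_{i-2}\). Hence
\[
R_i^2\le4\Lambda p\,(\varphi_{k_{i-2}}-\varphi_{k_i})+\tfrac18\bigl(R_{i-2}^2+R_{i-1}^2+R_i^2\bigr).
\]
Summation gives \(\frac58\sum R_i^2\le8\Lambda pF\). Finally, \(\|x_N-x_0\|^2\le4(I+1)\sum R_i^2\) and \((I+1)p\le N+2p\), which proves (8). □

The first application is to the family of scaled cube functions.

**Corollary 3.7.** *Let \(f(u,v)=c(v-u^3)^2+(1-u)^2\) and \(x_0=(0,0)\). Suppose that A1 holds, that \(r_0\le1/(10\sqrt c)\), and that \(c\) is sufficiently large in terms of Λ and η. Then \(\|x_N\|\ge1\) requires \(N\ge c/(52\Lambda)-10\).*

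*Proof.* For \(c\ge1\) the level sets \(\{f\le1\}\) lie in a fixed bounded set. We may take \(\lambda=2c\) and \(M\) a fixed multiple of \(c\). Also \(\omega\le1\), so \(F\le2\). The conditions of Theorem 3.6 hold for large \(c\), and \(p=5\). □

The second application concerns infinite runs, so we allow the criticality test to act. Between iterations, the set may be *rebuilt*, that is, replaced by any set that contains \(x_k\) and is Λ-poised in a ball \(B(x_k,\epsilon_i)\). We count \(Y_0\) as the first such set and assume that \(\sum\epsilon_i\le S\). This holds when the criticality thresholds are carried over between iterations, as in [11] and in the proof of Lemma 3.3 of [12], because they then decrease geometrically.

**Corollary 3.8.** *Given \(n,\Lambda,\eta,S\) and \(\theta>0\), there are a point \(x_0\), a constant \(c>0\), and a nonnegative convex \(f\in C^\infty\) with Lipschitz gradient and Hessian, with the following property. Every run from \(x_0\) with Λ-poised sets, rebuilt as above, satisfies*
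\[
\|\nabla f(x_k)\|\ge c\,(k+1)^{-1/2-\theta}\quad\text{for all }k.
\]

*Proof.* Let ψ be smooth, convex and decreasing, equal to \(t^{-2\theta}\) for \(t\ge1\) and affine for \(t\le1/2\). Take
\[
f(t,z)=a\psi(t)+\|z\|^2/2,\qquad x_0=(1,0),\qquad 0<a\le1.
\]
We may use \(\lambda=1\) and \(M=a\sup|\psi'''|\). The Hessian is bounded, and the gradient is bounded on the level set, uniformly in \(a\).

Split the run at the rebuilds. For the \(i\)-th part, the quantity ω is at most a constant times \(\epsilon_i\). So the corresponding quantities \(F_i\) have a sum at most some \(\bar F\) independent of \(a\) and of the run. Choose \(a\) so small that \(S\le\delta/M\) and \(\bar F\le\delta/M^2\).

By (8), a part with \(N_i\ge1\) iterations moves the iterate by at most \(\sqrt{156\Lambda pN_iF_i}\). By the Cauchy–Schwarz inequality, \(t_k\le1+\sqrt{156\Lambda p\bar Fk}\). The claim follows because \(\|\nabla f(x_k)\|\ge a|\psi'(t_k)|\) and \(|\psi'|\) is nonincreasing. □

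On the same function, Newton's method multiplies \(t\) by \(1+1/(1+2\theta)\) at each step, so its gradients decrease geometrically.

## 4. Sharpness.

To match Theorem 3.3 we need a sequence that advances along the valley so that every \(p+1\) consecutive points have Lagrange polynomials bounded independently of \(n\). We start from a coordinate pattern like that of [10]. Three points on the valley floor would lose a factor \(n\), so we use three indicator vectors in their place.

**Lemma 4.1.** *There is an absolute constant \(K\ge1\) such that, for every \(n\ge2\), there are points \(P_j=(\tau_j,\zeta_j)\in\mathbb R\times\mathbb R^{n-1}\), \(j\in\mathbb Z\), with \(\tau_0=0\), \(P_{j+p+1}=P_j+(3,0)\), and the following properties.*

*(a) \(\|\zeta_j\|^2\le n\) and \((1+\|\zeta_j\|^2)/(Kn^2)\le\tau_j-\tau_{j-1}\le5/4\).*

*(b) Each window \(\{P_{j-p},\dots,P_j\}\) is poised, and each of its Lagrange polynomials satisfies*
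\[
|l(\tau,\zeta)|\le K\bigl(1+(\tau-\tau_j)^2+\|\zeta\|^2\bigr).
\]

*Proof.* The condition \(\tau_0=0\) can be arranged at the end by a translation. Put \(\nu=n-1\), and first let ν be larger than a suitable absolute constant. All implied constants are absolute.

*The points.* Choose disjoint sets \(J_0,J_1,J_2\subset\{1,\dots,\nu\}\) of size \(\lfloor\nu/3\rfloor\). For \(s=0,1,2\), let group \(s\) consist of

* the axis vectors \(\sqrt\nu\,e_i\) if \(s\le1\), or \(-\sqrt\nu\,e_i\) if \(s=2\), for \(1\le i\le\nu\);
* the pair vectors \(e_i+e_j\) with \(i<j\) both in \(J_s\);
* the indicator vector of \(J_s\).

Add all remaining pair vectors to group 0. There are \(3\nu+\nu(\nu-1)/2+3=p+1\) entries in all, and their weights \(1+\|\zeta\|^2\) add up to at most \(5n^2\).

Order each group arbitrarily. Give an entry of group \(s\) the time \(\tau=s+\Sigma/(500n^2)\), where Σ is the total weight of that entry and its predecessors in the group. The times of group \(s\) lie in \([s,s+0.01]\). Extend periodically. Then (a) holds for \(K\ge500\).

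*A window.* A window contains one copy of each entry. After an integer shift of τ, one group has its times in \([0,0.01]\cup[3,3.01]\), and the other two have theirs in \([1,1.01]\) and \([2,2.01]\). Write an arbitrary quadratic as
\[
q=u(\tau)+\sum_i(b_i+b_i'\tau)\zeta_i+\sum_id_i\zeta_i^2+\sum_{i<j}a_{ij}\zeta_i\zeta_j.
\]
Let \(V\) be the sum of \(|q|\) over the window, let \(V_i\) be the sum over the three axis points with index \(i\), and put \(\Gamma=\max_{[0,4]}|u|\). We show that the coefficient vector of \(q\) has Euclidean norm \(O(V)\).

At the axis points, \(q-u=\nu d_i\pm\sqrt\nu(b_i+b_i'\tau)\). The two points with the plus sign have times at least \(0.99\) apart. Solving these three equations gives
\[
\nu|d_i|+\sqrt\nu\,(|b_i|+|b_i'|)=O(\Gamma+V_i). \tag{11}
\]
Let \(\tau_{ij}\) and \(v_{ij}\) be the time and the value of \(q\) at the pair point \(e_i+e_j\). By (11),
\[
a_{ij}=v_{ij}-u(\tau_{ij})+O\bigl((\Gamma+V_i+V_j)/\sqrt\nu\bigr). \tag{12}
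\]
Now evaluate \(q\) at the indicator point of \(J_s\) and substitute (11) and (12). The result is
\[
\sum_{i<j,\ i,j\in J_s}u(\tau_{ij})=O(\nu^{1/2}V+\nu^{3/2}\Gamma).
\]
The number of terms is of order \(\nu^2\). So the largest modulus \(A\) of the three corresponding averages satisfies
\[
A=O(\nu^{-3/2}V+\nu^{-1/2}\Gamma). \tag{13}
\]

*The averages control \(u\).* Markov's inequality gives \(|u'|\le2\Gamma\) on \([0,4]\). Hence, for some \(\mu\in[0,1]\), the three numbers
\[
u(1),\qquad u(2),\qquad\mu u(0)+(1-\mu)u(3)
\]
have modulus at most \(A'=A+0.02\,\Gamma\). Write \(u=u_1+\beta(\tau-1)(\tau-2)\) with \(u_1\) affine. Then \(|u_1|\le3A'\) at 0 and 3, and \(|u_1|\le5A'\) on \([0,4]\). The polynomial \((\tau-1)(\tau-2)\) equals 2 at both 0 and 3, so \(|\beta|\le2A'\) whatever the value of μ. It follows that \(\Gamma\le17A'\), and thus \(\Gamma\le26A\). For large ν, (13) now gives \(\Gamma=O(\nu^{-3/2}V)\).

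From (11) and (12) we get
\[
\sum_i(b_i^2+b_i'^2+d_i^2)+\sum_{i<j}a_{ij}^2=O(V^2+\nu^2\Gamma^2)=O(V^2),
\]
and the coefficients of \(u\) are \(O(V)\). Taking \(V=0\) shows that the window is poised. For a Lagrange polynomial \(V=1\). Since the vector of monomials has norm at most \(1+\tau^2+\|\zeta\|^2\) and \(\tau_j\in[0,4]\), we obtain (b).

*Small dimensions.* Finitely many \(n\) remain. Up to translation there are \(p+1\) windows, and the interpolation determinant of each is a nonzero polynomial in \(P_0,\dots,P_p\). So we may choose \(P_j\) arbitrarily close to \((3j/(p+1),0)\), \(0\le j\le p\), with all windows poised. Enlarging \(K\) completes the proof. □

**Theorem 4.2.** *There is an absolute constant \(C\) such that, whenever \(Cn^4\le\Lambda\le n^2\kappa\), some run of Algorithm 2.1 satisfies A1–A3 with \(\sigma=1/2\) and*
\[
N\le C\,\frac{n^4\kappa}{\Lambda}.
\]
*Its steps have length less than 1 and satisfy (7) with \(\gamma=1/\Lambda\). The discarded point is always the oldest. It is also the farthest from both \(x_k\) and \(x_k^+\), so the run obeys the replacement rules of both [8] and [12].*

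*Proof.* Take \(C=132K^3\) and put
\[
R=\frac{\Lambda}{33K},\qquad h=\frac{R}{2Kn^2\kappa},\qquad w=\frac h{\sqrt R}.
\]
Then \(R\ge4K^2n^4\), \(h\le1/66\), and
\[
w^2=\frac{h}{2Kn^2\kappa}\ge\frac1{\kappa^2}. \tag{14}
\]
Define \(x_k=(1-h\tau_k,\,w\zeta_k)\) for \(k\ge-p\), and let \(Y_k=\{x_{k-p},\dots,x_k\}\). Each period lowers \(t\) by \(3h\). Hence \(N\le(p+1)\lceil1/(6h)\rceil\le Cn^4\kappa/\Lambda\).

*Assumption A1.* Since \(\|z_j\|\le w\sqrt n\le h\), the set \(Y_k\) lies in \(B((t_k,0),4h)\). Lagrange polynomials are preserved by affine changes of variables. By (b), on this ball they are bounded by \(K(17+16R)\le\Lambda\).

*Assumption A2.* For \(0\le k<N\) we have \(1/2<t_k\le1\) and \(t_{k+1}>0\). By (a) and (14),
\[
\frac{t_k^2-t_{k+1}^2}{\kappa}\ge\frac{h(\tau_{k+1}-\tau_k)}{2\kappa}\ge w^2(1+\|\zeta_{k+1}\|^2)\ge\frac{t_k^2}{\kappa^2}+\|z_{k+1}\|^2.
\]
Rearranging gives \(f_\kappa(x_k)-f_\kappa(x_{k+1})\ge\frac12\|\nabla f_\kappa(x_k)\|^2\).

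*Assumption A3.* On \(Y_0\) we have \(1\le t\le2\). Summing (a) over one period gives
\[
E_0\le4w^2\sum_{j=-p}^0(1+\|\zeta_j\|^2)\le12Kn^2w^2=6h/\kappa\le1/\kappa.
\]

*The discarded point.* Note that \(\tau_k-\tau_{k-p}\ge3-5/4=7/4\). For \(i\in\{k,k+1\}\) and \(k-p<j\le k\),
\[
\|x_i-x_{k-p}\|^2-\|x_i-x_j\|^2\ge h^2(\tau_j-\tau_{k-p})(\tau_i-\tau_{k-p})-4nw^2\ge h^2\Bigl(\frac7{4Kn^2}-\frac{4n}R\Bigr)>0.
\]

*The wedge.* We have \(7h/4\le D_k\le4h\) and
\[
\|x_{k+1}-x_k\|^2\le h^2(25/16+4n/R)\le(7h/4)^2.
\]
The polynomial \(l_k/l_k(x_{k+1})\) is the Lagrange polynomial of \(x_{k+1}\) in \(Y_{k+1}\). On \(B(x_k,D_k)\) we have \(|t-t_{k+1}|\le6h\) and \(\|z\|\le5h\). So (b) bounds this polynomial there by \(K(37+25R)\le\Lambda\), which proves (7). □

Thus both bounds of Theorem 3.3 have the right order for fixed σ. Since \(D_0\le4h\to0\) as \(\kappa\to\infty\), the same run shows that the exponent \(\alpha=1+O(1/n)\) in Theorem 3.5 cannot be replaced by a number below 1. The run is tailored to \(f_\kappa\) and is not proposed as a practical algorithm.

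Finally, the cost disappears if geometry points need not reduce the model.

**Proposition 4.3.** *Let \(\kappa\ge6n^2\) and \(x_0=(1,0)\). There is a set \(Y_0\ni x_0\) with \(E_0\le1/\kappa\) from which \(O(n^2\log\kappa)\) single-point replacements lead to a set containing the minimizer of \(f_\kappa\), with all sets \(O(n)\)-poised.*

*Proof.* Let \(Z=\{0,\ \pm e_i,\ e_i+e_j\ (i<j)\}\subset\mathbb R^n\). Let ρ be the largest power of two not exceeding \(1/(4n\sqrt\kappa)\), and take \(Y_0=x_0+\rho Z\). Then \(E_0\le(p+1)(2/\kappa^2+4\rho^2)\le1/\kappa\).

Replace the points \(x_0+\rho v\), \(v\in Z\setminus\{0\}\), one at a time by \(x_0+2\rho v\), and repeat with ρ doubled. When \(\rho=1\) the set contains the minimizer \(x_0-e_1\).

In the variable \((x-x_0)/\rho\), a quadratic bounded by 1 on an intermediate set has all its coefficients \(O(1)\). To see this, solve first along each axis and then at each pair point. The quadratic is therefore \(O(n)\) on \(B(0,3)\), which contains the set. □

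## 5. Conclusions.

When the same points must provide both descent and geometry, speed along a valley has to be paid for with poisedness. On the model problem, under A1–A3 and for Λ between constant multiples of \(n^4\) and \(n^2\kappa\), the least possible product of Λ and the number of evaluations is of order \(n^4\kappa\). No choice of wedge or replacement rule improves this, and Theorem 3.6 shows that the obstruction survives self-correction.

The bounds leave three ways out. One can take separate geometry steps, allow the sets to degenerate, or measure poisedness in a metric adapted to the model, as in [7]. We have not studied wedges of the last kind.
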